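# Logarithmic thresholds for the stability of directional Pareto minima of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chelmuş and Durea proved stability results for directional Pareto minima in which the perturbed problems use an enlarged set of directions. We ask how stable, in the Hausdorff distance, a solution map lying between the minima for the two sets of directions can be. We consider closed convex subsets of the unit ball of an infinite-dimensional Banach space. We assume that the improving directions have nonempty interior and that the enlarged improving directions cover their convex hull with a uniform margin. Then no such map is Lipschitz. In $L^r$, $1<r\le\infty$, a modulus $\omega$ can be attained if and only if $\int_0^1 t^{p-1}\omega(t)^{-p}\,dt<\infty$, where $p$ is conjugate to $\max\{r,2\}$. A modulus $t\log^\alpha(1/t)$ with $\alpha<1$ can be attained if and only if the space is superreflexive.

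**Keywords:** directional minimality · enlargement of cones · modulus of continuity · uniform convexity

**Mathematics Subject Classification (2020):** 90C29 · 90C31 · 54C60 · 46B20

## 1 Introduction

This paper examines how far the stability results of Chelmuş and Durea [6] for directional Pareto minima [7] can be made quantitative. In [6, Proposition 3.12 and Theorem 4.2], approximate or exact minima with respect to an enlargement $L_\mu$ of a set of directions $L$ have limits that are minima of the same type with respect to $L$. These conclusions are one-sided and give no rate, and each application uses up some enlargement. It is therefore natural to seek one solution map, lying between the two sets of minima, that is uniformly continuous for the Hausdorff distance.

Qualitative stability of minimal points is studied in [1], [12] and [15], among many other works. Bednarczuk [3] obtains upper Hölder and Lipschitz estimates under a growth condition on the unperturbed set. In [16] the weak minima are shown to be Lipschitz for a cone version of the Hausdorff distance; for the usual distance they are discontinuous. Replacing an irregular multifunction by a regular submultifunction is the idea behind the cores of Fefferman and Shvartsman [10], whose values are convex and finite-dimensional. Sets of minima need not have either property. We know of no earlier determination of the possible moduli in infinite dimensions.

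We work with closed convex subsets of the unit ball of an infinite-dimensional Banach space $X$. The answer is expressed by the conditions

$$\int_0^1\Big(\frac{t}{\omega(t)}\Big)^p\,\frac{dt}{t}<\infty, \tag{$I_p$}$$

where $2\le q\le\infty$ and $1/p+1/q=1$.

For the lower bounds we assume that the cone of improving directions has nonempty interior. Then $(I_p)$ is necessary whenever $X$ contains the spaces $\ell_q^n$ uniformly. For the upper bounds we assume that a certain gap between the two cones of directions is positive, which we show to be unavoidable. Then $(I_p)$ is sufficient whenever $X$ has an equivalent $q$-uniformly convex norm, and $(I_1)$ is always sufficient.

Under both assumptions, the modulus $t\log^\alpha(1/t)$ is attainable in Hilbert space exactly when $\alpha>1/2$, and in $C[0,1]$ exactly when $\alpha>1$. These are the best and the worst possible behaviours. Some exponent $\alpha<1$ is attainable precisely in superreflexive spaces.

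The paper is organized as follows. Section 2 fixes the notation and states the known results that we use. Section 3 proves the lower bounds by tilting the edges of a box one after another. The adaptive choice of signs there resembles the lower bound for convex body chasing in [11]. Section 4 constructs the solution maps from sequences of nested balls. These sequences were suggested by the proof of the Borwein–Preiss principle [4]. The main new step is to repair such a sequence after a perturbation, at all scales at once and without relaxing any tolerance. Section 5 lists what is left open.

## 2 Notation and preliminaries

Throughout, $X$ is an infinite-dimensional real Banach space with closed unit ball $D_X$ and unit sphere $S_X$. Closed balls are denoted by $D(x,r)$ and the Hausdorff distance by $h$. The family of nonempty closed convex subsets of $D_X$ is denoted by $\mathcal C$.

Let $K\subset X$ be a pointed convex cone with nonempty interior, let $L\subset S_X$ be closed, and let $\mu>0$. The enlargement introduced in [5] is $L_\mu=\{v\in S_X\mid d(v,L)\le\mu\}$. Put

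$$\Gamma_0=\operatorname{cone}L\cap-\operatorname{int}K,\qquad \Gamma_\mu=\operatorname{cone}L_\mu\cap-\operatorname{int}K,\qquad \Gamma=\operatorname{cl}\operatorname{conv}\Gamma_0 .$$

We always suppose that $\Gamma_0\neq\emptyset$. The weak directional Pareto minima of $A$ form the set

$$\operatorname{WDirMin}(A,L,K)=\{x\in A\mid (A-x)\cap\Gamma_0=\emptyset\},$$

and similarly for $L_\mu$. The *gap* is

$$\gamma=\inf\{d(v,\Gamma)\mid v\in S_X\setminus\Gamma_\mu\}\in[0,1].$$

A *modulus* is a continuous, strictly increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Thus $t/\omega(t)$ is nondecreasing. By $t\log^\alpha(1/t)$, $\alpha\ge0$, we mean any modulus given by this formula near $0$.

**Definition 2.1** *An intermediate map assigns to every $A\in\mathcal C$ a nonempty closed set $S(A)$ with*

$$\operatorname{WDirMin}(A,L_\mu,K)\subset S(A)\subset\operatorname{WDirMin}(A,L,K).$$

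*A modulus $\omega$ is attainable if, for some intermediate map and some $M>0$,*

$$h(S(A),S(B))\le M\,\omega(h(A,B))\qquad\text{for all }A,B\in\mathcal C. \tag{2.1}$$

If (2.1) holds and $h(A_n,A)\to0$, then

$$\operatorname{Limsup}\operatorname{WDirMin}(A_n,L_\mu,K)\subset S(A)\subset \operatorname{WDirMin}(A,L,K).$$

So (2.1) is a two-sided quantitative form of the inclusions studied in [6].

Let $2\le q\le\infty$ and $1/p+1/q=1$. The space $X$ *contains $\ell_q^n$ uniformly* if there is $\beta>0$ such that, for every $n$, some $e_1,\dots,e_n\in X$ satisfy

$$\beta\|c\|_q\le\Big\|\sum c_je_j\Big\|\le\|c\|_q\qquad(c\in\mathbb R^n). \tag{2.2}$$

For $q<\infty$, we call $X$ *$q$-convexifiable* if an equivalent norm satisfies, for some $\kappa_0\in(0,1]$ and all $a,b\in X$,

$$\Big\|\frac{a+b}2\Big\|_*^q+\kappa_0\Big\|\frac{a-b}2\Big\|_*^q\le\frac{\|a\|_*^q+\|b\|_*^q}2. \tag{2.3}$$

By convention, every space is $\infty$-convexifiable. We use the following known results.

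- **(F1)** Every infinite-dimensional Banach space contains $\ell_2^n$ uniformly [8].
- **(F2)** For $1<r<\infty$, the space $L^r$ is $\max\{r,2\}$-convexifiable [2]. Every superreflexive space is $q$-convexifiable for some $q<\infty$ [14].
- **(F3)** If $Z$ is not superreflexive, then for every $m$ there are $z_1,\dots,z_m\in D_Z$ and $f_1,\dots,f_m\in D_{Z^*}$ with $f_i(z_k)=1/2$ for $i\le k$ and $f_i(z_k)=0$ for $i>k$ [13].
- **(F4)** Let $V\ge0$ be continuous on a complete metric space and let $\sigma>0$. For every $z$ there is $\bar z$ with $V(\bar z)+\sigma d(z,\bar z)\le V(z)$ that minimizes $V+\sigma d(\cdot,\bar z)$ [9].

## 3 Lower bounds for the stability of minima

We first show that a positive gap is necessary.

**Proposition 3.1** *If $\gamma=0$, then no modulus is attainable.*

**Proof.** Let $0<\eta<1/4$. Choose $v\in S_X\setminus\Gamma_\mu$ and $w=u_1+\dots+u_m$, with $u_i\in\Gamma_0$ and $\|v-w\|<\eta$. Give $E=\operatorname{span}\{u_i\}$ an inner product, and let $N\subset\eta D_X$ be a closed Euclidean ball of $E$ centered at $0$. Put $A=[0,v]$ and $B=[0,w]+N$. Then $h(A,B)\le2\eta$ and $0\in\operatorname{WDirMin}(A,L_\mu,K)$.

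Write $x\in B$ as $sw+y$, where $sw$ is the Euclidean projection of $x$ on $[0,w]$, so that $y\in N$. If $s<1$, then $\langle y,w\rangle\le0$. Hence either $y=0$ or $\langle y,u_i\rangle<0$ for some $i$. In both cases $x+\tau u_i\in B$ for some $i$ and small $\tau>0$. Therefore $\operatorname{WDirMin}(B,L,K)\subset w+N$.

The sets $A/2$ and $B/2$ belong to $\mathcal C$ and are at distance at most $\eta$. Their images under any intermediate map are at distance at least $1/2-\eta$. Since $\eta$ is arbitrary, (2.1) fails. □

**Remark 3.2** *Suppose that $\operatorname{cone}L$ is convex and $L+rD_X\subset-\operatorname{int}K$ for some $r>0$. Normalizing nearby points of $\Gamma$ gives $\gamma\ge\min\{\mu,r,1\}/2$. For every $K$ there are such sets $L$ with $\operatorname{int}\Gamma_0\ne\emptyset$: take the unit vectors of the cone generated by a sufficiently small closed ball in $-\operatorname{int}K$.*

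For the rest of this section we assume that $\operatorname{int}\Gamma_0\ne\emptyset$. We consider any map $S$ on $\mathcal C$ such that

$$\emptyset\ne S(A)\subset\operatorname{WDirMin}(A,L,K),\qquad h(S(A),S(B))\le\omega(h(A,B)). \tag{3.1}$$

The constant in (2.1) has been absorbed into $\omega$, and $S(A)$ is not required to contain any prescribed minima. Singletons show that $\omega(t)\ge t$ on $[0,1]$.

Fix $u\in S_X$ and $\theta\in(0,1)$ with $D(u,\theta)\subset\Gamma_0$. Let $Z$ be the kernel of a norming functional of $u$. The projection onto $Z$ along $u$ has norm at most $2$.

**Theorem 3.3** *Suppose that $\operatorname{int}\Gamma_0\neq\emptyset$ and that $X$ contains $\ell_q^n$ uniformly. Then (3.1) implies $(I_p)$.*

**Proof.** Fix $n$. We may take the vectors in (2.2) from $Z$. Indeed, start with $2n$ vectors and choose in $Z$ an $\ell_q$-normalized combination of each consecutive pair. On $\operatorname{span}\{e_1,\dots,e_n,u\}$, the coefficient $\varphi_j$ of $e_j$ is then a functional of norm at most $N=2/\beta$.

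Put $w_j=2^{-j-1}$. For $b\in[-1,1]^n$ define

$$A(b)=\Big\{\sum_{j=1}^n c_j(e_j+b_ju)\ \Big|\ |c_j|\le w_j\Big\}\in\mathcal C .$$

Changing $b_j$ by $a$ moves this set by at most $|a|w_j$. Define $\tau_j$ by $\omega(\tau_j)=w_j/(8N)$, and put $a_j=\tau_j/w_j\le1$.

Start with $b=0$ and $x^0\in S(A(0))$. At step $j$, choose a sign $\sigma_j$ with $\sigma_j\varphi_j(x^{j-1})\le0$, and change $b_j$ from $0$ to $\sigma_ja_j$. By (3.1), the new set $S(A(b))$ contains a point $x^j$ with

$$\|x^j-x^{j-1}\|\le2\omega(\tau_j)=w_j/(4N).$$

Summing over the steps from $j$ to $n$ gives $\sigma_j\varphi_j(x^n)\le w_j/2$ for every $j$. Hence, for all $\lambda_j\ge0$, one can move from $x^n$ inside the final box in the direction

$$v=\sum\lambda_j\sigma_j(e_j+\sigma_ja_ju)=\sum\lambda_j\sigma_je_j+\Big(\sum\lambda_ja_j\Big)u .$$

Choose $\lambda\ge0$ with $\|\lambda\|_q=1$ and $\sum\lambda_ja_j=\|(a_j)_{j\le n}\|_p$. The first term on the right has norm at most $1$. If $\theta\|(a_j)_{j\le n}\|_p\ge1$, then $v\in\Gamma_0$, contrary to the minimality of $x^n$. Since $n$ is arbitrary, $\sum_j a_j^p\le\theta^{-p}$. Finally, $\tau_j\to0$ and

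$$\int_{\tau_{j+1}}^{\tau_j}\frac{t^{p-1}}{\omega(t)^p}\,dt\le\frac{\tau_j^p}{\omega(\tau_{j+1})^p}=(16Na_j)^p,$$

which proves $(I_p)$. □

By (F1), the condition $(I_2)$ is always necessary when $\operatorname{int}\Gamma_0\neq\emptyset$. In particular, $S$ is never Lipschitz. For spaces such as $\ell_1$ one obtains more by choosing the edges adaptively as well.

**Theorem 3.4** *Suppose that $\operatorname{int}\Gamma_0\neq\emptyset$ and that $X$ is not superreflexive. Then (3.1) implies that, for some $c>0$ and all small $t$,*

$$\omega(t)\ge c\,t\,\frac{\log(1/t)}{\log\log(1/t)}.$$

**Proof.** Put $\varepsilon=\theta/400$ and let $n\ge3/\theta$. We show that $\omega(t)>\varepsilon nt$ at $t=n^{-n-1}$. The conclusion then follows from the monotonicity of $\omega(t)/t$. Suppose the contrary, so that $\omega(t)\le\varepsilon nt$ for all $t\ge n^{-n-1}$.

The hyperplane $Z$ is not superreflexive. Apply (F3) with $m=2^n$, and put $f_{m+1}=0$. For a dyadic interval $I=\{i,\dots,i'\}$ of indices, let $z_I$ be the average of the $z_k$ with $k\in I$, and let $\psi_I=2(f_i-f_{i'+1})$. Then $\psi_I(z_k)$ equals $1$ for $k\in I$ and $0$ otherwise. If $I$ has halves $I^+$ and $I^-$, put

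$$e_I=\tfrac12(z_{I^+}-z_{I^-}),\qquad \varphi_I=\psi_{I^+}-\psi_{I^-}.$$

As for the Haar system, $\varphi_I(e_J)$ equals $1$ for $I=J$ and $0$ otherwise. Moreover, $z_{I^\pm}=z_I\pm e_I$ and $\|e_I\|\le1$. Extend $\varphi_I$ to $X$ by $\varphi_I(u)=0$; its norm is at most $16$.

Put $w_j=n^{-j}$ and $b=2/(\theta n)\in[1/n,1]$. Start with the set $\{0\}$, its only point, and $I_1=\{1,\dots,m\}$. Step $j$ consists of two changes:

1. Add the segment $[-w_j,w_j]e_{I_j}$ to the current set, in the Minkowski sense.
2. Replace this summand by $[-w_j,w_j](e_{I_j}+\sigma_jbu)$.

After each change, move the current point into the new value of $S$, using (3.1). The sign $\sigma_j$ is chosen so that $\sigma_j\varphi_{I_j}\le0$ at the point reached after the first change. Then put $I_{j+1}=I_j^{\sigma_j}$. All the sets belong to $\mathcal C$.

The two moves can be made of length at most $2\varepsilon nw_j=2\varepsilon w_{j-1}$ and $2\varepsilon nbw_j=4\varepsilon w_j/\theta$, respectively. The total length of the moves made after choosing $\sigma_j$ is therefore at most $12\varepsilon w_j/\theta$. So the final point $x$ satisfies

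$$\sigma_j\varphi_{I_j}(x)\le192\,\varepsilon w_j/\theta<w_j/2\qquad(1\le j\le n).$$

One can thus move from $x$ inside the final box in the direction

$$\sum_j\sigma_j(e_{I_j}+\sigma_jbu)=z_{I_{n+1}}-z_{I_1}+\frac2\theta\,u .$$

This vector lies in $\Gamma_0$, because $\|z_{I_{n+1}}-z_{I_1}\|\le2$. This contradicts the minimality of $x$. □

## 4 Construction of stable maps of minima

We first construct a stable substitute for the metric projection. Let $|\cdot|$ be an equivalent norm on $X$ such that, for some $\kappa\ge1$ and all $0\le e\le\rho$,

$$|a|,|b|\le\rho,\quad \Big|\frac{a+b}2\Big|\ge\rho-e\quad\Longrightarrow\quad|a-b|\le\kappa\rho^{1/p}e^{1/q}. \tag{4.1}$$

For $q=\infty$ we read $e^{1/q}$ as $1$, and every norm satisfies (4.1) with $\kappa=2$. For $q<\infty$, (4.1) follows from (2.3) and the inequality $\rho^q-(\rho-e)^q\le q\rho^{q-1}e$. Until the end of the proof of Proposition 4.1, balls and distances refer to $|\cdot|$.

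**Proposition 4.1** *Assume (4.1) and $(I_p)$, and fix $c\in X$ and $R>0$. To every nonempty closed convex set $A$ with $d(c,A)\le R$ one can assign a nonempty set $\Sigma(A)\subset A$ such that:*

*(i) $\Sigma(A)$ contains every point of $A$ nearest to $c$;*

*(ii) $|c-x-\tau(a-x)|\ge d(c,A)-1$ for all $x\in\Sigma(A)$, $a\in A$ and $\tau\ge0$;*

*(iii) $h(\Sigma(A),\Sigma(B))\le M\omega(h(A,B))$ whenever $h(A,B)<\bar\eta$.*

*The constants $M,\bar\eta>0$ depend only on $\omega,p,\kappa,R$.*

We begin by choosing the scales. By $(I_p)$, the nonincreasing sequence $s_j=(2^{-j}/\omega(2^{-j}))^p$, $j\ge0$, is summable. Put

$$\varepsilon_j=\nu\max_{i\le j}2^{i-j}s_i,\qquad\eta_j=2^{-j}\varepsilon_j,\qquad t_j=2^{-j}\varepsilon_j^{1/q},$$

where $\nu>0$ is so small that $\sum\varepsilon_j\le1/8$. Then $\varepsilon_j/2\le\varepsilon_{j+1}\le\varepsilon_j$, and $t_j/\eta_j=\varepsilon_j^{-1/p}$ is nondecreasing. Since $\varepsilon_j\ge\nu s_j\ge\nu(\eta_j/\omega(\eta_j))^p$, we have

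$$\eta_j/4\le\eta_{j+1}\le\eta_j,\qquad\eta_j\le t_j\le\nu^{-1/p}\omega(\eta_j). \tag{4.2}$$

Give $Y=X\times\mathbb R$ the sum norm, identify $X$ with $X\times\{0\}$, and let $Q=\{(v,r)\mid|v|\le r\}$. We represent a closed ball by its center and radius. Then $b-b'\in Q$ says that the ball $b'$ is contained in the ball $b$.

**Definition 4.2** *An $n$-chain for $A$ is a tuple $z=(b_0,\dots,b_n,x)$, with $b_j=(c_j,\rho_j)\in Y$, such that*

$$c_0=c,\qquad x\in A,\qquad b_{j-1}-b_j\in Q\ \ (1\le j\le n),\qquad b_n-x\in Q .$$

*Put*

$$e_j=\rho_j-d(c_j,A),\qquad y_j=2b_j-b_{j-1},\qquad g_j=d(y_j,A\times\{0\}),\qquad G_j=g_j+2e_{j-1}.$$

*The defect of $z$ is*

$$V(z)=\max\{0,\ \ e_j-\eta_j\ (0\le j\le n),\ \ G_j-5\eta_{j-1}\ (1\le j\le n)\}.$$

*The chain is admissible if $V(z)=0$. The set $\Sigma(A)$ consists of those $x$ for which there is a sequence $(b_j)_{j\ge0}$ such that $(b_0,\dots,b_n,x)$ is admissible for every $n$.*

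The $n$-chains form a closed convex set. The number $e_j\ge0$ measures how deeply the ball $B_j=D(c_j,\rho_j)$ penetrates $A$. The number $g_j$ vanishes when $B_j$ is the image of $B_{j-1}$ under a homothety of ratio $1/2$ centered in $A$. Put $\Delta=2\kappa(R+1)$.

**Lemma 4.3** *If $V(z)\le\eta_n$, then $\rho_j\le(R+1)2^{-j}$ and $\operatorname{diam}(A\cap B_j)\le\Delta t_j$ for $j\le n$.*

**Proof.** We have $\rho_0\le R+2\varepsilon_0$ and $2\rho_j-\rho_{j-1}\le g_j\le6\eta_{j-1}$. Therefore $2^j\rho_j\le R+8\sum\varepsilon_i\le R+1$. The midpoint of two points of $A\cap B_j$ lies in $A$, so its distance from $c_j$ is at least $\rho_j-e_j$. Now apply (4.1) and $e_j\le2\eta_j$. □

**Lemma 4.4** *If $(b_0,\dots,b_n,x)$ is admissible, then $\Sigma(A)$ contains a point within $\Delta t_n$ of $x$.*

**Proof.** Choose $x'\in A$ with

$$r:=|c_n-x'|\le\min\{\rho_n,\ d(c_n,A)+\eta_{n+1}\},$$

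and put $b_{n+1}=((c_n+x')/2,\ r/2)$. Then $(b_0,\dots,b_{n+1},x')$ is a chain. Since $d(c_{n+1},A)\ge d(c_n,A)-r/2$, we have $e_{n+1}\le\eta_{n+1}$. Also $g_{n+1}=\rho_n-r\le e_n$, so $G_{n+1}\le3\eta_n$. Thus the longer chain is admissible.

Repeating this step gives nested balls that meet $A$ and whose radii tend to $0$. Their common point lies in $\Sigma(A)\cap B_n$, and Lemma 4.3 gives the estimate. □

The next lemma is the main step. Its bound involves only the finest scale, although all the constraints may be violated.

**Lemma 4.5** *If an $n$-chain with last point $x$ has defect at most $\eta_n$, then there is an admissible $n$-chain whose last point is within $3\Delta t_n$ of $x$.*

**Proof.** Let $z=(b_0,\dots,b_n,x)$ be any chain with $0<V(z)\le\eta_n$. We construct a direction of descent for $V$. Call a term in the definition of $V$ *active* if it equals $V(z)$.

Let $k$ be the largest index for which $e_k-\eta_k$ is active. Since $e_k>\eta_k$, there is $x'\in A$ with $|c_k-x'|\le\rho_k-\eta_k$. By Lemma 4.3, $|x'-x|\le\Delta t_k$. Define a chain $z'$ with last point $x'$ by

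$$b_j'=b_j-(0,\eta_k)\quad(j\le k),\qquad b_j'=\tfrac12(b_{j-1}'+x')\quad(j>k).$$

If no term $e_j-\eta_j$ is active, put $k=0$ and $z'=z$.

For $1\le j\le n$, let $z^j$ be the chain that keeps $b_0,\dots,b_{j-1}$ and $x$, and in which each later ball is the midpoint in $Y$ of its predecessor and $x$. Corresponding balls of the chains $z,z',z^j$ differ in $Y$ by at most $2(R+1)$. Define inductively

$$M_j=\frac1{\eta_{j-1}}\Big[1+10(R+1)\Big(\frac1{\eta_n}+\sum_{1\le i<j}M_i\Big)\Big],$$

and put

$$w=\frac{z'-z}{\eta_k}+\sum_{j>k}M_j(z^j-z).$$

For small $s>0$, the tuple $z+sw$ is a convex combination of chains, so it is a chain. We claim that every active term decreases by at least $s$.

*Terms with index $j\le k$.* We need only consider the case $z'\ne z$. The balls $b_0,\dots,b_k$ keep their centers, and their radii decrease by $s$. Thus $e_j$ decreases by $s$. For $j\ge1$, the number $g_j$ increases by at most $s$, so $G_j=g_j+2e_{j-1}$ decreases by at least $s$.

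*Terms with index $j>k$.* Only $G_j-5\eta_{j-1}$ can be active. If it is, then $e_{j-1}\le2\eta_{j-1}$ gives $g_j\ge\eta_{j-1}$. We examine the summands of $sw$ separately.

- The summand $sM_j(z^j-z)$ leaves $b_{j-1}$ fixed and replaces $y_j$ by $(1-sM_j)y_j+sM_jx$. By convexity, it decreases $G_j$ by at least $sM_j\eta_{j-1}$.
- The summands with index greater than $j$ change neither $b_{j-1}$ nor $b_j$.
- The remaining summands change each of these two balls by at most $2s(R+1)(1/\eta_n+\sum_{i<j}M_i)$. They change $G_j$ by at most five times this amount.

The definition of $M_j$ now proves the claim. The inactive terms are continuous and finite in number. Hence

$$V(z+sw)\le V(z)-s\qquad\text{for small }s>0. \tag{4.3}$$

Along this path the last point moves with speed at most $\Delta t_k/\eta_k\le\Delta t_n/\eta_n$. The speeds of the balls are bounded independently of $z$. Give the set of $n$-chains the complete metric

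$$|x-\tilde x|+\zeta\sum_j\|b_j-\tilde b_j\|_Y .$$

Choose $\zeta>0$, independently of $z$, so small that the path always has speed at most $2\Delta t_n/\eta_n$ in this metric.

Apply (F4) to the chain in the statement, with $\sigma=\eta_n/(3\Delta t_n)$. The resulting chain $\bar z$ has $V(\bar z)\le\eta_n$ and lies within $3\Delta t_n$ of the given chain. If $V(\bar z)>0$, then (4.3) contradicts the minimality of $\bar z$. Hence $\bar z$ is admissible. □

**Proof of Proposition 4.1.** Any $x\in A$ with $|c-x|\le d(c,A)+\eta_0$ gives the admissible $0$-chain $((c,|c-x|),x)$. So $\Sigma(A)\ne\emptyset$ by Lemma 4.4.

(i) If $x$ is a nearest point, take $b_j=(x+2^{-j}(c-x),\,2^{-j}|c-x|)$. Then all $e_j$ and $g_j$ vanish.

(ii) Let $(b_j)$ be a sequence associated with $x\in\Sigma(A)$, and fix $n$. By separation there is a functional $f$, of dual norm at most $1$, with $f(c_n)-\sup_Af=d(c_n,A)$. The affine function $\Lambda(v,r)=f(v)-\sup_Af-r$ satisfies

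$$\Lambda(b_n)=-e_n\ge-\eta_n,\qquad\Lambda(y_j)\le g_j\le5\eta_{j-1}.$$

Since $b_j=(b_{j-1}+y_j)/2$, it follows that

$$-\varepsilon_n\le2^n\Lambda(b_n)\le\Lambda(b_0)+5\sum_{j<n}\varepsilon_j .$$

Thus $\Lambda(b_0)\ge-1$, and so $f(c)-\sup_Af\ge d(c,A)-1$. Moreover,

$$0\le\sup\nolimits_Af-f(x)=f(c_n-x)-d(c_n,A)\le\eta_n .$$

Applying $f$ to $c-x-\tau(a-x)$ shows that this vector has norm at least $d(c,A)-1-\tau\eta_n$. Let $n\to\infty$.

(iii) Take $\bar\eta=\eta_0/6$ and $h(A,B)<\eta<\bar\eta$. Choose $n$ with $\eta_{n+1}<6\eta\le\eta_n$. Let $x\in\Sigma(A)$, with an admissible $n$-chain. Replace $x$ by a point of $B$ within distance $\eta$, and increase all the radii by $\eta$. This gives a chain for $B$. Each $e_j$ and each $g_j$ increases by at most $2\eta$, so the defect is at most $6\eta\le\eta_n$. Lemmas 4.5 and 4.4, together with (4.2), yield

$$d(x,\Sigma(B))\le\eta+4\Delta t_n\le5\Delta\nu^{-1/p}\omega(24\eta)\le120\Delta\nu^{-1/p}\omega(\eta).$$

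Exchange $A$ and $B$, and let $\eta$ decrease to $h(A,B)$. □

We now return to directional minima.

**Theorem 4.6** *Suppose that $\gamma>0$ and that $X$ is $q$-convexifiable, $2\le q\le\infty$. Then every modulus satisfying $(I_p)$ is attainable.*

**Proof.** Put $\delta=\gamma^2/8$ and

$$P=\{f\in S_{X^*}\mid f(v)\ge2\delta\|v\|\text{ for all }v\in\Gamma\}.$$

We first show that every $x\in\operatorname{WDirMin}(A,L_\mu,K)$, with $A\in\mathcal C$, maximizes some $f\in P$ on $A$. In particular, $P\neq\emptyset$.

By the definition of $\gamma$, we have $d(v,\Gamma)\ge\gamma\|v\|$ for $v\notin\Gamma_\mu$. Hence the open ball of radius $\gamma/2$ around any unit vector of $\Gamma$ lies in $\Gamma_\mu\subset-K$. Choose $\ell\in S_{X^*}$ nonnegative on $-K$. Then $\ell\ge(\gamma/2)\|\cdot\|$ on $\Gamma$.

The convex cone $T=\operatorname{cone}(A-x)$ misses $\Gamma_\mu$. For $v\in T$ and $b\in\Gamma$ with $\ell(b)=1$, we therefore have

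$$\|v-b\|\ge\max\{\gamma\|v\|,\ 1-\|v\|\}\ge\gamma/2 .$$

Separation gives $f\in S_{X^*}$ with $f\le0$ on $T$ and $f\ge(\gamma/2)\ell$ on $\Gamma$. This $f$ belongs to $P$ and is maximized on $A$ at $x$.

Next we adapt the norm to $f$. Let $\|\cdot\|_*\le\|\cdot\|$ be an equivalent norm satisfying (2.3), or the original norm if $q=\infty$. For each $f\in P$ fix $u_f$ with $f(u_f)=1$ and $\|u_f\|\le2$, and put

$$|v|_f=\big\|\big(f(v),\ \|v-f(v)u_f\|_*\big)\big\|_q .$$

These norms are equivalent to $\|\cdot\|$ uniformly in $f$, and $|v|_f\le4\|v\|$. For $q<\infty$ they satisfy (2.3) with the same $\kappa_0$. So (4.1) holds for all of them with a common $\kappa$. Choose $R_0>18$ so large that

$$\big\|(R_0-18,\ 54/\delta)\big\|_q<R_0-17; \tag{4.4}$$

this is possible because $q>1$.

For $f\in P$, $c\in R_0u_f+D_X$ and $a\in D_X$, we have $|c-a-R_0u_f|_f\le8$. Thus the $|\cdot|_f$-distance from $c$ to any $A\in\mathcal C$ lies in $[R_0-8,R_0+8]$. Let $\Sigma_{f,c}$ be the map of Proposition 4.1 for this norm, with $R=R_0+8$. Define

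$$S(A)=\operatorname{cl}\bigcup\{\Sigma_{f,c}(A)\mid f\in P,\ c\in R_0u_f+D_X\}.$$

This is a nonempty closed subset of $A$. The constants in Proposition 4.1 (iii) do not depend on $(f,c)$, so (2.1) holds when $h(A,B)$ is small. After increasing the constant it holds for all pairs, since all the sets lie in $D_X$.

Let $x\in\operatorname{WDirMin}(A,L_\mu,K)$. Choose $f$ as above and put $c=x+R_0u_f$. For $a\in A$,

$$|c-a|_f\ge f(c-a)\ge R_0=|c-x|_f .$$

Hence $x\in\Sigma_{f,c}(A)\subset S(A)$ by Proposition 4.1 (i).

Finally, suppose that $\bar x\in S(A)$, $a\in A$ and $a-\bar x\in\Gamma_0$. A point $x\in\Sigma_{f,c}(A)$ sufficiently close to $\bar x$ satisfies $f(a-x)\ge\delta\|a-x\|>0$. Let $v$ be the positive multiple of $a-x$ with $f(v)=18$. Then $\|v-18u_f\|_*\le3\|v\|\le54/\delta$, so $|R_0u_f-v|_f<R_0-17$ by (4.4). On the other hand, Proposition 4.1 (ii) gives

$$|R_0u_f-v|_f\ge|c-x-v|_f-8\ge R_0-17 .$$

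This contradiction proves that $S(A)\subset\operatorname{WDirMin}(A,L,K)$. □

Combining the two sections gives the announced thresholds.

**Corollary 4.7** *Suppose that $\gamma>0$ and $\operatorname{int}\Gamma_0\ne\emptyset$.*

*(i) In every infinite-dimensional Banach space, $(I_2)$ is necessary and $(I_1)$ is sufficient for $\omega$ to be attainable.*

*(ii) If $X$ is an infinite-dimensional $L^r$ space, $1<r\le\infty$, and $q=\max\{r,2\}$, then $\omega$ is attainable if and only if $(I_p)$ holds. In particular, $t\log^\alpha(1/t)$ is attainable if and only if $\alpha>1-1/q$.*

*(iii) If $X$ contains $\ell_\infty^n$ uniformly, then $\omega$ is attainable if and only if $\int_0^1dt/\omega(t)<\infty$.*

*(iv) $X$ is superreflexive if and only if $t\log^\alpha(1/t)$ is attainable for some $\alpha<1$.*

**Proof.** Assertions (i)–(iii) follow from Theorems 3.3 and 4.6, with (F1) and (F2). For (ii), recall that an infinite-dimensional $L^r$ space contains $\ell_r^n$ isometrically for every $n$. The modulus $t\log^\alpha(1/t)$ satisfies $(I_p)$ exactly when $\alpha p>1$.

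If $X$ is superreflexive, then (F2) and Theorem 4.6 apply with some $p>1$, and any $\alpha\in(1/p,1)$ works. Otherwise Theorem 3.4 excludes every $\alpha<1$. This proves (iv). □

**Example 4.8** Choose $L$ as in Remark 3.2, with $\operatorname{int}\Gamma_0\neq\emptyset$, and let $\mu>0$ be arbitrary. In the Hilbert space $\mathbb R\times\ell_2$, ordered by the Lorentz cone, the modulus $t\log^{1/2}(1/t)$ is not attainable. A modulus equal near $0$ to $t\log^{1/2}(1/t)\log\log(1/t)$ is attainable. In $C[0,1]$, ordered by the nonnegative functions, even $t\log(1/t)$ is not attainable, while $t\log^\alpha(1/t)$ is attainable for every $\alpha>1$.

## 5 Concluding remarks

Under the assumptions of Corollary 4.7, the size of the enlargement affects only the constants. The thresholds obtained here are set by the geometry of the space. Convexity of the feasible sets cannot be dropped. To see this, follow $A=\{0,v\}$ along a path in $D_X\setminus\{0\}$ that takes $v$ from $\Gamma_0$ to $-\Gamma_0$. A continuous map of minima cannot pass from $\{v\}$ to $\{0\}$.

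Three questions are not settled here. For $L^1$ the critical exponent is $1$, but Theorem 3.4 and Theorem 4.6 do not give an exact integral test. For a general superreflexive space, the values of $q$ available in Theorems 3.3 and 4.6 need not coincide. Finally, Theorem 4.6 applies to thin sets of directions, such as a single direction in $-\operatorname{int}K$, whereas Theorems 3.3 and 3.4 require $\operatorname{int}\Gamma_0\ne\emptyset$. We do not know whether a Lipschitz intermediate map exists for a single direction in Hilbert space.
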